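# Recurrent Neural Networks are Universal Filters without Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Infinite-horizon guarantees for recurrent neural network (RNN) filters assume that the optimal filter is stable. In this paper, we ask whether being an optimal filter is already enough. We consider arbitrary time-invariant systems whose Gaussian observation noise is not fully correlated with the state noise. We prove that RNNs can approximate the posterior distributions in total variation, uniformly in time, if and only if these distributions are tight in that norm. A hidden state of dimension three suffices, and no ergodicity, observability or filter stability is assumed. The reason is that a tight filter forgets the middle of its record: only the first observations, the latest observations and the current time matter. As an application, the contraction hypothesis of Chen, Tao, Xu and Yau can be removed for finite dimensional filters whose densities depend continuously on their statistics. For fully correlated noises, we exhibit such a filter on which no RNN does asymptotically better than the zero estimate.**

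***Index Terms*—Recurrent neural networks, Finite dimensional filter, Filter stability, Correlated noises.**

## I. Introduction

A recurrent neural network (RNN) can be trained to turn noisy observations into estimates of a hidden state. Lo justified this on finite time intervals [2]. Chen, Tao, Xu and Yau [1] obtained an infinite-horizon guarantee for finite dimensional filters (FDFs), assuming that the update of the sufficient statistic is a contraction. Bishop and Bonilla [3] allow eventual exponential contraction in mean square, with stationary observations. The spectral method of [4] is also aimed at stable problems.

Contraction makes approximation errors decay, but even a bounded Kalman filter may fail to contract (Example 1 below). Nevertheless, it is suggested in [1, Section V-D] that an RNN filter can be used for any system with an FDF, whether or not the noises are correlated. This raises a question that appears not to have been studied. *Can the fact that a recursion computes a conditional distribution replace contraction, and does the answer depend on the correlation of the noises?* We show that the answer to both parts is yes.

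The closest probabilistic results concern filter stability. Van Handel proved stability for signals that are ergodic in total variation and observed in nondegenerate noise [5]; see [6] for a more general model. For non-ergodic signals, stability follows from identifiability or observability conditions [7], [8]. We allow filters that are not stable at all. For finite state and observation spaces, Chatterjee, Saona and Ziliotto showed that finite memory is nearly optimal for long-run average rewards, and that it may have to retain early observations [9]. Our state space is general and our bounds hold at every time.

The contributions are the following.

- A filter that is tight in total variation is determined, up to a uniformly small error, by its first $L$ and last $L$ observations (Theorem 1).
- Tightness is necessary and sufficient for time-uniform approximation of the posterior by RNNs (Theorem 2). For regular FDFs with statistics bounded in probability, the conditional means can be approximated exactly when they are uniformly integrable (Theorem 3).
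- These results hold for every partial correlation of the noises. The approximation theorems fail for full correlation (Theorem 4).

Three borrowed ideas enter the proofs. Exploiting nondegeneracy through equivalence of measures follows [5], [6]. The persistent part of the signal is isolated by the Jacobs–de Leeuw–Glicksberg theorem [10]. Storing an infinite sequence in one real number of a network is due to Siegelmann and Sontag [11].

Section II contains preliminaries. Section III studies the memory of the optimal filter, and Section IV constructs the networks. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm and $\|X\|_1=\mathbb E|X|$. For a signed measure, $\|\nu\|$ is the total mass of $|\nu|$, and $d(\nu,\mathcal K)$ is the distance to a set in this norm. Conditional laws are denoted by $\mathcal L(\cdot|\cdot)$. The operator $\mathcal T_K$ clips each coordinate to $[-K,K]$.

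If $\xi,\zeta$ are integrable random elements of a separable Banach space and $\zeta$ is $\mathcal G$-measurable, Jensen's inequality gives

$$\mathbb E\|\mathbb E[\xi|\mathcal G]-\zeta\|\le\mathbb E\|\xi-\zeta\|,\qquad \mathbb E\|\xi-\mathbb E[\xi|\mathcal G]\|\le2\mathbb E\|\xi-\zeta\|.\tag{1}$$

Likewise, conditioning does not increase the expected distance to a closed convex set.

### B. Discrete filtering problems

We consider the system

$$x_k=F(x_{k-1},w_k),\qquad y_k=h(x_k)+v_k,\qquad k\ge1,\tag{2}$$

where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and $F,h$ are Borel. The pairs $(w_k,v_k)$ are i.i.d. centred Gaussian vectors, independent of $x_0$. This includes the nonlinear model of [1] and the correlated model of its Appendix C. Write $v_k=Dw_k+e_k$, with $e_k\sim\mathcal N(0,R_0)$ independent of $w_k$.

**Assumption 1.** *The noises are not fully correlated, i.e., $R_0$ is positive definite.*

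Assumption 1 is in force everywhere except in Section IV-C and Appendix B.

Let $y_{i:j}=(y_i,\dots,y_j)$, $Y_k=y_{1:k}$ and $\pi_k=\mathcal L(x_k|Y_k)$. Let $P$ be the transition kernel of the signal and $\mu_k$ the law of $x_k$. Put $\lambda=\sum_{k\ge0}2^{-k-1}\mu_k$, and regard the separable space $B=L^1(\lambda)$ as a space of measures. Since $\lambda P\le2\lambda$, the map $\nu\mapsto\nu P$ acts on $B$, with norm at most one. The law of $(x_k,Y_k)$ has a density with respect to $\lambda\otimes\mathrm{Leb}$, so $\pi_k$ is a random element of $B$.

Let $\Psi_N(\nu,u)$ be the posterior of $x_N$ given $Y_N=u$ when $x_0\sim\nu$. The following estimate is standard.

**Lemma 1.** *Let $\mathcal G\subset\sigma(Y_t)$, $\nu=\mathcal L(x_t|\mathcal G)$ and $y=y_{t+1:t+N}$. Then $\mathcal L(x_{t+N}|\mathcal G,y)=\Psi_N(\nu,y)$. For every $\mathcal G$-measurable random probability $\nu'\in B$,*

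$$\mathbb E\|\Psi_N(\nu,y)-\Psi_N(\nu',y)\|\le2\mathbb E\|\nu-\nu'\|.$$

*Proof.* Let $\phi$ be the density of $e_1$, put $b_i=h(x_i)+Dw_i$, and define

$$\Lambda_u\nu(A)=\int\nu(dx)\,\mathbb E\Big[\mathbb 1_A(x_N)\prod_{i=1}^N\phi(u_i-b_i)\,\Big|\,x_0=x\Big].$$

By Bayes' formula, $\Psi_N(\nu,u)=\Lambda_u\nu/\|\Lambda_u\nu\|$ is the stated conditional law, and $\|\Lambda_u\nu\|$ is the density of $y$ given $\mathcal G$. The triangle inequality gives

$$\|\Lambda_u\nu\|\,\|\Psi_N(\nu,u)-\Psi_N(\nu',u)\|\le2\|\Lambda_u(\nu-\nu')\|.$$

The integral of the right side over $u$ is at most $2\|\nu-\nu'\|$. □

### C. Recurrent neural networks

A squashing function is a nondecreasing $\kappa:\mathbb R\to[0,1]$ with limits $0$ and $1$ at $-\infty$ and $+\infty$. A *feedforward network* is a finite sum $\sum_j\beta_j\kappa(a_j^{\mathrm T}x+c_j)$ with vector coefficients $\beta_j$. Such sums approximate every continuous map uniformly on compact sets [12].

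As in [1], the class $RNN^{r_1,r_2,r_3}(\kappa)$ consists of the systems

$$\tilde s_k=\bar\eta(\mathcal T_{K^s}\tilde s_{k-1},\mathcal T_{K^y}y_k),\qquad\tilde\beta_k=\bar\xi(\mathcal T_{K^s}\tilde s_k),\tag{3}$$

where $\bar\eta,\bar\xi$ are feedforward networks and $r_1,r_2,r_3$ are the input, hidden and output dimensions. The deterministic initial state $\tilde s_0$ counts as a parameter. The outputs of each RNN are uniformly bounded.

### D. Tight filters

**Definition 1.** *The filter is* tight *if for every $\varepsilon>0$ there is a norm-compact set $\mathcal K$ of signed measures with $\limsup_k\mathbb E\,d(\pi_k,\mathcal K)\le\varepsilon$.*

This condition concerns only the law of each $\pi_k$, and says nothing about the dependence on initial conditions.

For a tight filter and any $\varepsilon>0$, there are probability measures $\rho_1,\dots,\rho_J\in B$, called *$\varepsilon$-centres*, such that

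$$\sup_{k\ge0}\mathbb E\min_i\|\pi_k-\rho_i\|\le\varepsilon.\tag{4}$$

They can be chosen in any set $\mathcal C\subset B$ that contains every $\pi_k$ almost surely. Indeed, replace $\mathcal K$ by a finite net and, using separability, add finitely many points for the early times. Then move each point to an almost nearest probability measure in $\mathcal C$. Up to an arbitrarily small term, this at most doubles the error.

Let $\gamma_N$ be the law of $(e_1,\dots,e_N)$, and let

$$\mathcal H_j=\sigma\big(x_0,(w_i)_{i\ge1},e_1,\dots,e_j\big).$$

This $\sigma$-field determines $Y_j$ and the entire signal.

**Lemma 2.** *Suppose the filter is tight. For every $N$ and $\varepsilon>0$ there is $C$ with the following property. For every $j\ge0$ and every $\mathcal H_j\otimes\mathrm{Borel}$-measurable random function $G:\mathbb R^{mN}\to[0,2]$, the numbers*

$$I=\mathbb E\,G(y_{j+1:j+N}),\qquad I'=\mathbb E\int G\,d\gamma_N$$

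*satisfy $I\le\varepsilon+CI'$ and $I'\le\varepsilon+CI$.*

*Proof.* For each $\delta>0$, all $\mu_k=\mathbb E\pi_k$ lie within $\delta$ of the convex hull of the $\delta$-centres. Thus $\{\mu_k\}$ is totally bounded in norm, and $b_k=h(x_k)+Dw_k$ is bounded in probability.

Given $\mathcal H_j$, the law of $y_{j+1:j+N}$ is $\gamma_N$ shifted by $b=b_{j+1:j+N}$. Choose $M$, independently of $j$, so that $\{|b|\le M,\ |u|\le M\}$ has probability at least $1-\varepsilon/2$, both for $u=y_{j+1:j+N}$ and for an independent $u\sim\gamma_N$. On this set the Gaussian likelihood ratio lies in a fixed interval $[1/C,C]$. □

## III. Memory of the optimal filter

### A. Long-range prediction

We use the following form of the Jacobs–de Leeuw–Glicksberg theorem, with operators written on the right.

**Lemma 3** ([10]; see also [13, Ch. 16])**.** *Let $P$ be a linear operator of norm at most one on a Banach space $\mathcal A$, with relatively compact orbits. Then the set $\mathbb G$ of cluster points of $(P^k)$ in the strong operator topology is a compact abelian group. Its identity $\Pi$ is a projection, $P\Pi\in\mathbb G$, and $\|(\nu-\nu\Pi)P^k\|\to0$ for every $\nu\in\mathcal A$.*

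It implies that only the early observations help to predict the distant future.

**Lemma 4.** *Suppose the filter is tight. For every $\varepsilon>0$ there are $a,N\ge1$ such that*

$$\mathbb E\|\mathcal L(x_{j+N}|Y_j)-\mathcal L(x_{j+N}|Y_a)\|\le\varepsilon\qquad\text{for all }j\ge a.$$

*Proof.* **Step 1:** Let $\mathcal A$ be the set of $\nu\in B$ whose orbit $\{\nu P^k\}$ is relatively compact. It is a closed $P$-invariant subspace. We claim that $\pi_j\in\mathcal A$ almost surely.

For $A\in\sigma(Y_j)$ we have $\mathbb E[\mathbb 1_A\pi_j]P^k=\mathbb E[\mathbb 1_A\pi_{j+k}]$. For every $\delta>0$, these measures lie within $\delta$ of the convex hull of $0$ and the $\delta$-centres. Hence $\mathbb E[\mathbb 1_A\pi_j]\in\mathcal A$. The image of $\pi_j$ in $B/\mathcal A$ therefore integrates to zero over every $A\in\sigma(Y_j)$, which proves the claim.

**Step 2:** Apply Lemma 3 on $\mathcal A$, and put $U=P\Pi$ and $M_j=\pi_jU^{-j}$, with powers taken in $\mathbb G$. Since $\mathbb E[\pi_{j+1}|Y_j]=\pi_jP$, the sequence $M_j$ is a martingale. Its norm is at most one.

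Take $\delta/2$-centres in $\mathcal A$. Their $\mathbb G$-orbits are compact, so some finite set $\mathcal K$ satisfies $\mathbb E\,d(M_j,\mathcal K)\le\delta$ for all $j$. Choose finitely many unit functionals $\ell_i$ that attain the norms of all differences of points of $\mathcal K$. Then

$$\|M_j-M_a\|\le\max_i|\ell_i(M_j-M_a)|+2d(M_j,\mathcal K)+2d(M_a,\mathcal K).$$

The bounded scalar martingales $\ell_i(M_j)$ converge in $L^1$, and $\delta$ is arbitrary. Thus

$$\lim_{a\to\infty}\sup_{j\ge a}\mathbb E\|M_j-M_a\|=0.\tag{5}$$

**Step 3:** By Lemma 3 and (4) with centres in $\mathcal A$, the numbers $r_N=\sup_j\mathbb E\|(\pi_j-\pi_j\Pi)P^N\|$ decrease to zero. Moreover,

$$\pi_j\Pi P^N-\pi_a\Pi P^{j+N-a}=(M_j-M_a)U^{j+N}.$$

Consequently,

$$\mathbb E\|\pi_jP^N-\pi_aP^{j+N-a}\|\le2r_N+\mathbb E\|M_j-M_a\|,$$

and (5) completes the proof. □

### B. Forgetting the middle of the record

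Let $Y_k^L$ consist of the first $L$ and the last $L$ entries of $Y_k$, with $Y_k^L=Y_k$ for $k\le2L$.

**Theorem 1.** *If the filter is tight, then*

$$\lim_{L\to\infty}\ \sup_{k\ge0}\ \mathbb E\|\pi_k-\mathcal L(x_k|Y_k^L)\|=0.\tag{6}$$

*Proof.* We summarize the older observations by a label with finitely many values. We then find a block of time during which the signal loses almost no information about this label. That information survives removing the observations of the block, so Lemma 4 forces it to be negligible.

Fix $\varepsilon>0$. Choose, in this order, $\varepsilon$-centres $\rho_1,\dots,\rho_J$, the integers $a,N$ of Lemma 4, the constant $C$ of Lemma 2, and an integer $T$ with $C\sqrt{J/T}\le\varepsilon$. Let $L\ge\max(a,TN)$, $k>2L$ and $t=k-L$. Let $Z$ be the index of the centre nearest to $\pi_t$, with ties always broken by the smallest index. For $j\ge t$ put

$$\mathcal G_j=\sigma(Y_L,y_{t+1:j}),\qquad q_j=\mathcal L(Z|x_j,\mathcal G_j).$$

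Thus $q_j$ is a probability vector in $\mathbb R^J$, and $\mathcal G_k=\sigma(Y_k^L)$.

**Step 1:** The $\sigma$-fields

$$\mathcal R_j=\sigma\big(Y_L,(y_i)_{i>t},(x_i)_{i\ge j}\big)$$

decrease in $j$. Each contains $\sigma(x_j,\mathcal G_j)$, and is contained in the $\sigma$-field generated by the latter and the noises after time $j$. Those noises are independent of $(Z,x_j,Y_j)$. Hence $q_j=\mathcal L(Z|\mathcal R_j)$, which is a reverse martingale. Orthogonality of its increments gives

$$\sum_{i=0}^{T-1}\mathbb E|q_{t+iN}-q_{t+(i+1)N}|^2\le1.$$

We can therefore fix $j\in[t,k-N]$ such that

$$\mathbb E\|q_j-q_{j+N}\|\le\sqrt{J/T}.\tag{7}$$

**Step 2:** Write $q_{j+N}$ as a Borel function of $(x_{j+N},Y_L,y_{t+1:j},y_{j+1:j+N})$ with values in the probability simplex. Let $Q(u)$ be its value when the last argument is replaced by $u$. Lemma 2, applied to $G(u)=\|q_j-Q(u)\|$, and (7) give

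$$\int\mathbb E\|q_j-Q(u)\|\,\gamma_N(du)\le2\varepsilon.$$

Thus $\mathbb E\|q_j-Q(u)\|\le2\varepsilon$ for some deterministic $u$. This $Q(u)$ is measurable with respect to $\sigma(x_{j+N},\mathcal G_j)\subset\mathcal R_j$. By (1),

$$\mathbb E\|q_j-\mathcal L(Z|x_{j+N},\mathcal G_j)\|\le4\varepsilon.\tag{8}$$

**Step 3:** For any random vector $x$ and $\sigma$-field $\mathcal G$,

$$\mathbb E\|\mathcal L(Z|x,\mathcal G)-\mathcal L(Z|\mathcal G)\|=\mathbb E\|\mathcal L(x|Z,\mathcal G)-\mathcal L(x|\mathcal G)\|,\tag{9}$$

since both sides equal $\mathbb E\|\mathcal L(Z,x|\mathcal G)-\mathcal L(Z|\mathcal G)\otimes\mathcal L(x|\mathcal G)\|$.

Both $\mathcal G_j$ and $\sigma(Z,\mathcal G_j)$ lie between $\sigma(Y_a)$ and $\sigma(Y_j)$. By Lemma 4 and (1), the law of $x_{j+N}$ given either one is within $\varepsilon$ in mean of $\mathcal L(x_{j+N}|Y_a)$. Hence (9) is at most $2\varepsilon$ for $x=x_{j+N}$ and $\mathcal G=\mathcal G_j$. With (8), this gives

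$$\mathbb E\|q_j-\mathcal L(Z|\mathcal G_j)\|\le6\varepsilon.$$

Conditioning on $\mathcal R_k\supset\mathcal G_j$ replaces $q_j$ by $q_k$ in this bound. Then (1) yields $\mathbb E\|q_k-\mathcal L(Z|\mathcal G_k)\|\le12\varepsilon$. By (9),

$$\mathbb E\|\mathcal L(x_k|Z,\mathcal G_k)-\mathcal L(x_k|\mathcal G_k)\|\le12\varepsilon.\tag{10}$$

**Step 4:** Lemma 1 gives $\mathbb E\|\pi_k-\Psi_L(\rho_Z,y_{t+1:k})\|\le2\varepsilon$. The second measure is $\sigma(Z,\mathcal G_k)$-measurable, so (1) gives

$$\mathbb E\|\pi_k-\mathcal L(x_k|Z,\mathcal G_k)\|\le4\varepsilon.$$

Together with (10), this bounds the error in (6) by $16\varepsilon$. For $k\le2L$ the error is zero. □

The conditional law in (6) still depends on $k$. We next reduce this dependence to finitely many possibilities.

**Lemma 5.** *Suppose the filter is tight. For every $\varepsilon>0$ there are $L$, probability measures $\rho_1,\dots,\rho_J$, and Borel maps $G_k$ into $\{1,\dots,J\}$, only finitely many of them distinct, such that*

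$$\sup_{k\ge0}\mathbb E\|\pi_k-\rho_{G_k(Y_k^L)}\|\le\varepsilon.$$

*Proof.* Put $\delta=\varepsilon/19$. Take $\delta$-centres $\rho_i$, a finite $\delta$-net $\{\sigma_l\}$ in their convex hull, and $L$ for which the error in (6) is at most $\delta$. For $k\le2L$, let $G_k$ select the centre nearest to $\pi_k$.

For $k>2L$, let $c_k(i)$ be the index of the net point nearest to $\rho_iP^{k-2L}$. Put $Z=G_L(Y_L)$ and

$$\nu=\pi_LP^{k-2L}=\mathbb E[\pi_{k-L}|Y_L].$$

In mean, $\nu$ is within $\delta$ of $\rho_ZP^{k-2L}$ and within $\delta$ of the convex hull of the centres. Hence $\mathbb E\|\nu-\sigma_{c_k(Z)}\|\le4\delta$. By Lemma 1 and the choice of $L$, the measure

$$\hat\pi_k=\Psi_L(\sigma_{c_k(Z)},y_{k-L+1:k})$$

satisfies $\mathbb E\|\pi_k-\hat\pi_k\|\le9\delta$. Let $G_k$ select the centre nearest to $\hat\pi_k$. The resulting error is at most $2\cdot9\delta+\delta$. This map depends on $k$ only through $c_k$, a function between two fixed finite sets. □

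## IV. RNN based filters

### A. Construction of the network

The network does not imitate the filter recursion. Its three hidden states are a *clock*, which selects the map $G_k$, a *register*, which holds the latest observations, and a *latch*, which holds the first ones.

**Lemma 6.** *Suppose the filter is tight and $\kappa$ is a continuous squashing function. Let $G_k$, $k\ge0$, be Borel maps into a finite set $O\subset\mathbb R^r$, only finitely many of them distinct. For every $\varepsilon>0$, some member of $RNN^{m,3,r}(\kappa)$ satisfies*

$$\sup_{k\ge0}\|\tilde\beta_k-G_k(Y_k^L)\|_1\le\varepsilon.$$

*Proof.* Assign symbols $\tau_k\in\{1,\dots,T\}$ to the times. Each $k\le2L$ gets a symbol used only once, and later times share a symbol exactly when their maps coincide.

**Step 1 (quantization):** Apply Lemma 2 to the last block of $Y_k^L$ and then to the first block, or to all of $Y_k$ if $k\le2L$. This shows that the law of $Y_k^L$ is absolutely continuous with respect to $\gamma_{\min(k,2L)}$, uniformly in $k$.

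Borel sets are approximable in measure by finite unions of rectangles. So, outside sets of arbitrarily small Gaussian measure, the finitely many maps $G_k$ agree with maps that are constant on products of cells of one finite partition of $\mathbb R^m$. Shrink these cells to disjoint compact sets $\Delta_1,\dots,\Delta_A$ of almost the same measure.

Given $\delta>0$, we thus obtain tables $g_\tau$ with values in $O$ and events $E_k$ of probability at least $1-\delta$. On $E_k$, all entries of $Y_k^L$ lie in the cells, and $G_k(Y_k^L)$ is the value of $g_{\tau_k}$ at their cell labels.

**Step 2 (clock):** Let $I_\tau=[3\tau,3\tau+1]$. Choose a feedforward network $\chi:\mathbb R\to\mathbb R$ with $\chi(3\tau)\le2$ and $\chi(3\tau+1)\ge3T+2$ for all $\tau$. By continuity, $\chi(I_\tau)\supset I_{\tau'}$ for all $\tau,\tau'$. As in the interval covering argument of [14], the sets

$$\{c:\ \chi^i(c)\in I_{\tau_i}\text{ for }0\le i\le k\}$$

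are nonempty, compact and decreasing. Take $c_0$ in their intersection and put $c_k=\chi(c_{k-1})$. Then $c_k\in I_{\tau_k}$ for all $k$.

**Step 3 (register):** Choose $K^y$ so that $[-K^y,K^y]^m$ contains the cells. Let $\varphi:\mathbb R^m\to[0,A]$ be continuous and equal to $i$ on $\Delta_i$. Put $\alpha=1/(4A+4)$ and $\eta=\alpha^{L-1}/24$. Approximate $\alpha z+\varphi(y)$ within $\eta$ by a feedforward network on $[-2A-2,2A+2]\times[-K^y,K^y]^m$. Starting from $z_0=0$, it produces a state with $|z_k|\le2A+2$ and

$$|z_k-\alpha z_{k-1}-\varphi(\mathcal T_{K^y}y_k)|\le\eta.$$

For a word $\omega=(\omega_0,\dots,\omega_{L-1})\in\{0,\dots,A\}^L$, let $H_\omega$ be the closed interval with centre $\sum_i\alpha^i\omega_i$ and radius $\alpha^{L-1}/3$. The centres of distinct words are more than $\frac34\alpha^{L-1}$ apart, so these intervals are disjoint.

Suppose the last $\min(k,L)$ observations lie in the cells. Let $\omega^k$ list their labels, latest first, padded with zeros. Then $z_k\in H_{\omega^k}$, whatever happened earlier, because

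$$\frac{A\alpha^L}{1-\alpha}+2\eta\le\frac{\alpha^{L-1}}3.$$

**Step 4 (latch):** Number the words by distinct integers $n(\omega)$, and let $N_\omega=[n(\omega)-\frac14,n(\omega)+\frac14]$. By Tietze's theorem, there is a bounded continuous $\Theta:\mathbb R^3\to\mathbb R$ equal to $n(\omega)$ on each of the sets

$$I_{\tau_L}\times H_\omega\times\mathbb R\qquad\text{and}\qquad I_\tau\times\mathbb R\times N_\omega\quad(\tau\ne\tau_L).$$

Approximate $\Theta$ within $1/4$ on a box that contains all values of $(c_k,z_k)$ and all $l$ with $|l|\le\sup|\Theta|+1$. Starting from $l_0=0$, use this network to compute $l_k$ from $(c_{k-1},z_{k-1},l_{k-1})$. The state stays in the box. If $y_1,\dots,y_L$ lie in the cells, induction gives $l_k\in N_{\omega^L}$ for every $k>L$.

**Step 5 (output):** Stack the three updates into one feedforward network, and take $K^s$ so large that state truncation is inactive. On $E_k$, the state belongs to $I_{\tau_k}\times H_{\omega^k}\times\mathbb R$ if $k\le L$, and to $I_{\tau_k}\times H_{\omega^k}\times N_{\omega^L}$ if $k>L$.

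These sets form a finite family of disjoint closed sets, and each determines the required table value. Extend this assignment continuously, with values in the convex hull of $O$, and approximate it within $\delta$ on the box. The mean error is at most $\delta(1+\operatorname{diam}O)$ at every time. □

**Remark 1.** The clock uses exact real arithmetic, and this cannot be avoided in general. Let $h=0$ and let the signal rotate $x_0\sim\mathcal N((1,0),I_2)$ by a fixed irrational multiple of $\pi$ at each step. This filter is tight. A finite-state machine fed with the i.i.d. observations is a finite Markov chain, so its mean output is asymptotically periodic and cannot follow $\mathbb Ex_k$. When $(\tau_k)$ is eventually periodic, the clock can instead be a counter that is rounded as the latch is.

### B. Error analysis

**Theorem 2.** *Let $\kappa$ be a continuous squashing function. For system (2) under Assumption 1, the following are equivalent.*

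1. *The filter is tight.*
2. *For every $\varepsilon>0$ there are probability measures $\rho_1,\dots,\rho_J$ and a member of $RNN^{m,3,J}(\kappa)$ such that*
$$\sup_{k\ge0}\mathbb E\Big\|\pi_k-\sum_{i=1}^J\tilde\beta_{k,i}\rho_i\Big\|<\varepsilon.$$
3. *Statement 2 holds with an arbitrary hidden dimension and with $\limsup$ in place of $\sup$.*

*If these hold and $\{x_k\}$ is uniformly integrable, then for every $\varepsilon>0$ some member of $RNN^{m,3,n}(\kappa)$ satisfies*

$$\sup_{k\ge0}\big\|\tilde\beta_k-\mathbb E[x_k|Y_k]\big\|_1<\varepsilon.\tag{11}$$

*Proof.* Lemmas 5 and 6, with $O$ the standard basis of $\mathbb R^J$, show that 1 implies 2. Clearly 2 implies 3. Since RNN outputs are bounded, the measures $\sum_i\tilde\beta_{k,i}\rho_i$ lie in a compact set, so 3 implies 1.

For (11), choose $K$ with $\sup_k\|x_k-\mathcal T_Kx_k\|_1<\varepsilon/3$. Apply Lemma 5 with accuracy $\varepsilon/(3K\sqrt n)$. Then apply Lemma 6 with accuracy $\varepsilon/3$, assigning the output $\int\mathcal T_Kx\,\rho_i(dx)$ to the index $i$. □

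We now specialize to FDFs.

**Definition 2.** *An FDF $S_k=\Phi(S_{k-1},y_k)$ is* regular *if $S_k$ takes values in a closed set $\mathbb S\subset\mathbb R^{n_s}$ and $\pi_k=p_{S_k}$, where the probability measure $p_S$ is norm-continuous in $S\in\mathbb S$ and has a continuous mean $\Gamma(S)$.*

By Scheffé's lemma, norm continuity holds whenever $p_S$ has a density $p(x;S)$, with respect to a fixed measure, that is continuous in $S$. Nothing is required of $\Phi$ beyond measurability.

**Theorem 3.** *Let $\kappa$ be a continuous squashing function. Suppose that (2) satisfies Assumption 1 and has a regular FDF with $\{S_k\}$ bounded in probability. Then the filter is tight. Moreover, (11) can be achieved for every $\varepsilon>0$ if and only if $\{\mathbb E[x_k|Y_k]\}$ is uniformly integrable.*

*Proof.* Tightness holds because $S\mapsto p_S$ maps compact sets to compact sets. Uniform integrability is necessary because RNN outputs are bounded.

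Conversely, choose $K$ so that $\Gamma_K=\mathcal T_K\Gamma$ satisfies $\sup_k\|\Gamma(S_k)-\Gamma_K(S_k)\|_1\le\varepsilon$. Choose a nonempty compact $\mathbb K\subset\mathbb S$ with $2K\sqrt n\,\mathbb P(S_k\notin\mathbb K)\le\varepsilon$ for all $k$. Since $p_S=p_{S'}$ implies $\Gamma(S)=\Gamma(S')$, compactness gives $C>0$ such that

$$|\Gamma_K(S)-\Gamma_K(S')|\le\varepsilon+C\|p_S-p_{S'}\|,\qquad S,S'\in\mathbb K.$$

Apply Lemma 5 with accuracy $\varepsilon/C$, and let $S^i\in\mathbb K$ minimize $\|p_S-\rho_i\|$. When $S_k\in\mathbb K$, we have $\|p_{S_k}-p_{S^i}\|\le2\|\pi_k-\rho_i\|$. Hence

$$\sup_k\big\|\Gamma(S_k)-\Gamma_K\big(S^{G_k(Y_k^L)}\big)\big\|_1\le5\varepsilon.$$

Lemma 6 completes the proof. □

**Remark 2.** Theorem 4 of [1] assumes uniform integrability of the statistics and observations, contraction of $\Phi$, and uniform $L^1$-continuity of $\Gamma$. The first and third hypotheses make $\{\Gamma(S_k)\}$ uniformly integrable, since it is uniformly close in $L^1$ to the bounded family $\{\Gamma(\mathcal T_KS_k)\}$. For regular FDFs under Assumption 1 and continuous $\kappa$, the conclusion about the optimal estimate therefore holds without the second hypothesis. We do not claim that the hidden state approximates $S_k$.

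Tightness is also common among filters that are not finite dimensional. The following is proved in Appendix A.

**Proposition 1.** *The filter is tight, for every Borel $h$, in each of the following cases.*

1. *There is a probability measure $\mu$ with $\|P^N(x,\cdot)-\mu\|\to0$ for all $x$.*
2. *The signal is bounded in probability and stays in a closed set on which $x\mapsto P(x,\cdot)$ is norm-continuous.*

The second case includes all finite-state signals. It also includes the model $x_k=f(x_{k-1})+g(x_{k-1})w_k$ with continuous $f,g$ and nonsingular conditional covariance, whenever the signal is bounded in probability.

### C. Fully correlated noises

Degenerate observations have been known to destroy filter stability since Kaijser's example [15]. We show that they can destroy approximability as well. Identify $\mathbb R^2$ with $\mathbb C$, and consider

$$x_k=e^{\mathrm i\theta(w_k)}x_{k-1},\qquad y_k=v_k,\qquad x_0\sim\mathcal N((1,0),I_2),\tag{12}$$

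where $w_k,v_k$ are standard scalar Gaussians with correlation $\varrho$. Here the state noise enters nonlinearly, as (2) allows.

Every posterior is a mixture of the measures $\mathcal N(S,I_2)$ with $|S|=1$, so the filter is tight. Also $|x_k|=|x_0|$. Theorem 2 therefore gives (11) whenever $|\varrho|<1$. For $\varrho=1$ the system has the bounded regular FDF

$$S_0=1,\qquad S_k=e^{\mathrm i\theta(y_k)}S_{k-1},\qquad\pi_k=\mathcal N(S_k,I_2).$$

**Theorem 4.** *Let $\varrho=1$ in (12).*

1. *If $\theta(y)=y$, then every RNN (3), with any squashing function and any hidden dimension, satisfies*
$$\liminf_{k\to\infty}\big\|\tilde\beta_k-\mathbb E[x_k|Y_k]\big\|_1\ge1.\tag{13}$$
2. *For every Lipschitz squashing function there is a bounded $C^\infty$ function $\theta$ such that (13) holds for all RNNs, even if their truncations are removed.*

The zero estimate has error exactly $1$.

*Proof.* Since $|S_k|=1$, we have $\|\tilde\beta_k-S_k\|_1\ge1-|\mathbb E[\bar S_k\tilde\beta_k]|$. It suffices to show that $\mathbb E[\bar S_k\tilde\beta_k]\to0$.

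In the first case, $\tilde\beta_k$ is a function of the truncated observations, bounded by some $M$. The observations are independent, so

$$|\mathbb E[\bar S_k\tilde\beta_k]|\le Mr^k,\qquad r=\mathbb E\big|\mathbb E[e^{\mathrm iy_1}|\mathcal T_{K^y}y_1]\big|.$$

Here $r<1$, because $e^{\mathrm iy_1}$ is not almost surely constant on $\{y_1\ge K^y\}$. The second case is proved in Appendix B. □

## V. Examples

**Example 1** (a bounded Kalman filter that never forgets). Let $x_k=(u_k,\zeta_k)\in\mathbb R\times\mathbb C$ satisfy

$$u_k=\tfrac12u_{k-1}+w_k,\qquad\zeta_k=e^{\mathrm i\vartheta}\zeta_{k-1},\qquad y_k=u_k+v_k,$$

with $\zeta_0=u_0+\xi$. The angle $\vartheta$ is fixed, and $u_0$, the planar vector $\xi$ and all noises are independent standard Gaussians. Then

$$\mathbb E[\zeta_k|Y_k]=e^{\mathrm ik\vartheta}\,\mathbb E[u_0|Y_k].$$

A change in the prior mean of $\zeta_0$ persists forever, so the contraction hypotheses of [1] and [3] fail.

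The signal is bounded in $L^2$. Conditioning further on $u_0$ and $u_{k-1}$ shows that the posterior covariance is at least $\frac12I_3$ for $k\ge1$, and it is nonsingular at $k=0$. The filter is therefore regular, and Theorem 3 applies. Here the register tracks $u_k$, the latch keeps what was learned about $u_0$, and the clock supplies $e^{\mathrm ik\vartheta}$.

**Example 2** (boundedness cannot replace tightness in Theorem 1). Let $\vartheta$ be uniform on $(\frac12,1)$, and put

$$x_k=(\vartheta,e^{\mathrm ik\vartheta}),\qquad y_k=\cos(2k\vartheta)+v_k.$$

The frequency can be estimated from $Y_k$ with error $o(1/k)$ in probability [16]. Hence $\mathbb E[e^{\mathrm ik\vartheta}|Y_k]-e^{\mathrm ik\vartheta}\to0$ in $L^1$.

For fixed $L$ and $k>2L$, the likelihood of $Y_k^L=u$ is a fixed continuous function $\ell(u;\vartheta,k\vartheta)$, with period $\pi$ in its last argument. The pair $(\vartheta,k\vartheta\bmod2\pi)$ converges in law to a pair of independent uniform variables. Dominated convergence gives

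$$\big\|\mathbb E[e^{\mathrm ik\vartheta}|Y_k^L]\big\|_1=\int\big|\mathbb E[e^{\mathrm ik\vartheta}\ell(u;\vartheta,k\vartheta)]\big|\,du\to0.$$

Thus (6) fails, although the signal is bounded and Assumption 1 holds.

## VI. Conclusion

When the noises are not fully correlated, tightness is the only obstruction to approximating a posterior by an RNN in total variation for all time. A tight filter may retain information forever, but it acquires almost all of that information at the beginning. Under full correlation, every observation can have a permanent effect of the same size, and even a bounded regular FDF can be impossible to approximate.

These are existence results, with no bounds on network width or training time. They do not decide when the conditional mean alone can be approximated for a filter that is not tight, such as one that learns a static parameter exactly.

## Appendix A: Proof of Proposition 1

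Fix $\delta>0$. In both cases there are $N$ and a convex hull $\mathcal K$ of finitely many probability measures such that

$$\limsup_t\mathbb E\,d(P^N(x_t,\cdot),\mathcal K)\le\delta.\tag{14}$$

In the first case take $\mathcal K=\{\mu\}$ and $N$ large, using $\|\mu_t-\mu\|\to0$. In the second take $N=1$ and use compactness. Since $\delta$ is arbitrary, (14) and Jensen's inequality show that $\{\mu_k\}$ is totally bounded.

Let $\lambda'$ be a probability measure dominating $\lambda$ and $\mathcal K$. Put

$$\xi_t=\Psi_N(\delta_{x_t},y_{t+1:t+N})=\mathcal L(x_{t+N}|x_t,Y_{t+N}),$$

and let $\xi_t'$ be its absolutely continuous part with respect to $\lambda'$. We have $\xi_t\ll P^N(x_t,\cdot)$ and $\mathbb E[\xi_t|x_t]=P^N(x_t,\cdot)$. Hence $\xi_t$ and $P^N(x_t,\cdot)$ have the same expected singular mass, and (14) gives $\limsup_t\mathbb E\|\xi_t-\xi'_t\|\le\delta$.

Radon–Nikodym derivatives of kernels can be chosen jointly measurable. So $\xi'_t$ is a fixed Borel function of $(x_t,y_{t+1:t+N})$ with values in the separable space $L^1(\lambda')$. The laws of these arguments are totally bounded in norm, because $\{\mu_t\}$ is. Hence some compact convex $\mathcal K'\subset L^1(\lambda')$ containing $0$ satisfies $\mathbb P(\xi'_t\notin\mathcal K')\le\delta$ for all $t$. Since $\pi_{t+N}=\mathbb E[\xi_t|Y_{t+N}]$, Jensen's inequality gives $\limsup_t\mathbb E\,d(\pi_{t+N},\mathcal K')\le2\delta$. □

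## Appendix B: Proof of the second part of Theorem 4

We choose $\theta$ at random and show that there are too few networks to follow it.

**Step 1:** For integers $s\ge1$, put

$$a_s=\mathbb P(s<w_1<s+1),\qquad k_s=\lceil s/a_s\rceil,\qquad d_s=k_{s+1}^2.$$

Choose $d_s$ smooth functions $\psi_{s,b}:\mathbb R\to[0,1]$ with disjoint compact supports in $(s,s+1)$, each equal to $1$ on a set of Gaussian measure at least $a_s/(2d_s)$. With independent fair bits $\xi_{s,b}\in\{0,1\}$, put

$$\theta=\pi\sum_{s,b}\xi_{s,b}\psi_{s,b}.$$

This function is bounded and smooth. Expectations below are over the observations only.

**Step 2:** Let $k_s\le k<k_{s+1}$, and fix all bits outside the $s$-th group. Suppose two patterns of that group differ in at least $d_s/4$ places. For the corresponding functions $\theta,\theta'$, the function $e^{\mathrm i(\theta-\theta')}$ equals $-1$ on a set of Gaussian measure at least $a_s/8$, and equals $1$ on the negative half-line. Therefore

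$$|\mathbb E[S_k\bar S_k']|\le(1-a_s/4)^k\le e^{-s/4}.$$

Fix $\delta>0$ and a function $\beta$ of $Y_k$ with $|\beta|\le M$. Call a pattern *bad* if $|\mathbb E[\bar S_k\beta]|\ge\delta$. Suppose $p$ bad patterns are pairwise at Hamming distance at least $d_s/4$. Summing their $\bar S_k$ with suitable unimodular coefficients and applying Cauchy–Schwarz gives

$$p\delta\le M\sqrt{p+p^2e^{-s/4}}.$$

Thus $p\le2M^2/\delta^2$ for large $s$. A maximal such family shows that the bad patterns lie in at most $2M^2/\delta^2$ Hamming balls of radius $d_s/4$. By Hoeffding's inequality, each ball has probability at most $e^{-d_s/8}\le e^{-k^2/8}$.

**Step 3:** Fix an architecture, including which truncations are present, and a bound on its parameters. The initial state and any truncation levels count as parameters. All outputs are then bounded by some $M$. Since $\kappa$ is bounded and Lipschitz, induction on $k$ shows that parameter vectors $\mathbf p,\mathbf p'$ give outputs with

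$$\|\tilde\beta_k-\tilde\beta'_k\|_1\le C^{k+1}|\mathbf p-\mathbf p'|.$$

Hence, for $k\ge1$, the possible outputs at time $k$ have a $\delta$-net in $L^1$ of size at most $e^{C'k}$. The net does not depend on $\theta$, because the observations are i.i.d. standard Gaussians for every $\theta$.

By Step 2, for large $k$ the probability that some such network has $|\mathbb E[\bar S_k\tilde\beta_k]|>2\delta$ is at most

$$2M^2\delta^{-2}e^{C'k-k^2/8}.$$

This is summable in $k$. Apply the Borel–Cantelli lemma to the countably many architectures, integer parameter bounds and rational $\delta>0$. For almost every $\theta$, every network satisfies $\mathbb E[\bar S_k\tilde\beta_k]\to0$. □
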